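# A short convergence proof for stochastic Newton methods with enhanced Hessian estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reddy, Prashanth and Bhatnagar [1] add a feedback term and optimized step-sizes to the Hessian recursion of two stochastic Newton methods, N-RDSA-3 and N-SPSA-3. Their main theorem is that the resulting estimate converges almost surely to the Hessian at the optimum. We prove it from a one-step inequality for the distance between the estimate and a small ball around that Hessian. The proof needs no fourth-order expansion, no a priori moment bound on the estimate, and neither Kronecker's lemma nor the Toeplitz lemma. It treats both algorithms at once, under weaker assumptions. Convergence of the parameter, which [1] quotes from earlier work, is proved by the same device under corrected assumptions.**

***Index Terms*—Stochastic approximation, Hessian estimation, random directions stochastic approximation (RDSA), simultaneous perturbation stochastic approximation (SPSA), supermartingales.**

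## I. Introduction

In *simulation optimization*, noisy values of a function $f$ are the only information available for the problem

$$\text{Find } x^*=\arg\min_{x\in\mathbb R^N}f(x).\tag{1}$$

A Newton method for (1) maintains a parameter $x_n$ and a running Hessian estimate $\overline H_n$. Spall [5] built such an estimate from four function evaluations per iteration, and later improved it by feedback and weighting [4]. Three evaluations suffice for the RDSA scheme of [2] and the SPSA scheme of [3]. Adding Spall's improvements to these gives the algorithms N-RDSA-3-IH and N-SPSA-3-IH of [1]. The main result of [1] (Theorem 2, with Theorem 5 as its SPSA counterpart) is that $\overline H_n\to\nabla^2f(x^*)$ a.s.

The proof in [1] follows [4]. It takes $x_n\to x^*$ from [2], unrolls the Hessian recursion, and treats the average of the noise and the average of the conditional means separately. The same split is used without feedback in [2], and recently for sampled Hessians in [7]. Zhu [6] simplifies the bias calculation through Stein's identity, for Gaussian perturbations and without feedback.

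Feedback makes this split awkward. The noise at time $n$ depends on $\overline H_{n-1}$, so the estimate must be bounded before it can be shown to converge. For that bound, [1] refers to the argument in [4].

We instead track the squared distance $V_n$ from the estimate to a small ball around $\nabla^2f(x^*)$. This has two effects:

(i) once the conditional mean of the new sample lies in the ball, convexity removes the bias from the calculation, so no rate for the bias is needed; and

(ii) the feedback contributes only a summable multiple of $1+V_n$, so no preliminary bound on the estimate is needed.

TABLE I: Ingredients of the two proofs of Hessian convergence.

| Task | Proof in [1] | This paper |
|---|---|---|
| Mean of one sample | Fourth-order expansion and entrywise calculation (quoted from [3] for SPSA) | Second-order expansion and orthogonality |
| Size of the feedback | A priori moment bound, as in [4] | Inequality (12) |
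| Averaging the noise | Unrolling and Kronecker's lemma | Inequality (12) |
| Averaging the means | Toeplitz lemma | Inequality (12) |
| Limit theorem | Martingale convergence | Supermartingale convergence |

The tools are classical. Measuring the distance from a running average to a convex set is Blackwell's approachability argument [8], whose link with the strong law is explained in [9, Sec. 1.3.6]. Lemma 2 is a form of the Robbins–Siegmund lemma [10], and we include its proof. Our contribution is the use of these tools to replace the separate steps in Table I. The only probabilistic limit theorem that we quote is that a nonnegative supermartingale converges a.s. to a finite limit.

Section II describes the algorithms and Section III proves the main theorem. Section IV is a supplement on the convergence of $x_n$. The rate statements of [1] for quadratic objectives are not considered.

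## II. Second-order RDSA and SPSA with improved Hessian estimation

Starting from fixed $x_0$ and $\overline H_{-1}$, both algorithms iterate

$$x_{n+1}=x_n-a_n\Upsilon(\overline H_n)^{-1}g_n,\tag{2}$$

$$\overline H_n=(1-b_n)\overline H_{n-1}+b_nY_n,\qquad Y_n=\widehat H_n-\Psi_n(\overline H_{n-1}),\tag{3}$$

where $\Upsilon$ maps matrices to positive definite matrices.

*a) **Function evaluations**:* Given a random direction $d_n$ and a constant $\delta_n>0$, the algorithm observes

$$y_n=f(x_n)+\xi_n,\qquad y_n^\pm=f(x_n\pm\delta_nd_n)+\xi_n^\pm .$$

*b) **Gradient and Hessian estimates**:* For a vector $v_n$ and a matrix $M_n$ specified below,

$$g_n=\frac{y_n^+-y_n^-}{2\delta_n}\,v_n,\qquad \widehat H_n=\frac{y_n^++y_n^--2y_n}{\delta_n^2}\,M_n.\tag{4}$$

The law of the perturbations does not depend on $n$, and we omit this index when describing them.

*c) **N-RDSA-3-IH**:* The coordinates $d^i$ are i.i.d., bounded and zero-mean, with $\lambda=\mathbb E(d^i)^2$ and $\kappa=\mathbb E(d^i)^4-\lambda^2>0$. This covers the uniform and asymmetric Bernoulli choices in [1]. Here $v=d/\lambda$ and

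$$M_{ii}=\frac{(d^i)^2-\lambda}{\kappa},\qquad M_{ij}=\frac{d^id^j}{2\lambda^2}\quad(i\ne j).$$

Writing $[H]_D$ and $[H]_O$ for the diagonal and off-diagonal parts of $H$, the feedback is

$$\Psi(H)=(d^\top[H]_O\,d)\,[M]_D+(d^\top[H]_D\,d)\,[M]_O.\tag{5}$$

*d) **N-SPSA-3-IH**:* Here $d=\Delta+\widehat\Delta$. The $2N$ coordinates of $\Delta$ and $\widehat\Delta$ are i.i.d., bounded and symmetric, with finite inverse second moments. Set $v^i=1/\Delta^i$, $\widehat v^i=1/\widehat\Delta^i$ and

$$M=\tfrac12v\widehat v^\top,\qquad B=\Delta v^\top-I,\qquad \widehat B=\widehat\Delta\widehat v^\top-I.$$

The feedback is

$$\Psi(H)=(\Delta^\top H\Delta+\widehat\Delta^\top H\widehat\Delta)\,M+\widehat B^\top HB+\widehat B^\top H+HB.\tag{6}$$

(The matrix defined after Eq. (29) of [1] lacks a hat on one factor. We have restored it from Eq. (27) there.)

In both algorithms, $\mathbb E\|M\|^2<\infty$ and $\|d\|\le L$ for a constant $L$. All norms are Euclidean or Frobenius norms.

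*e) **Step-sizes**:* Both algorithms use

$$b_n=\delta_n^4/W_n,\qquad W_n=\sum_{k=0}^n\delta_k^4.\tag{7}$$

## III. Convergence analysis for the Hessian estimate

Let $\mathcal F_n$ be the history before the $n$th perturbation is drawn, so that $x_n$ and $\overline H_{n-1}$ are $\mathcal F_n$-measurable. This is how $\mathcal F_n$ is used in the proofs of [1], although it is written there as $\sigma(x_m,m<n)$. We write $\mathbb E_nZ=\mathbb E[Z\mid\mathcal F_n]$, which is defined whenever $Z\geq0$ or $\mathbb E_n\|Z\|<\infty$ a.s. The letter $C$ denotes a deterministic constant, independent of $n$, that may change between occurrences.

Put $H^*=\nabla^2f(x^*)$ and $\zeta_n=\xi_n^++\xi_n^--2\xi_n$. We use four assumptions.

- **(A1)** $f$ is twice continuously differentiable.
- **(A2)** The perturbations at time $n$ are independent of $\mathcal F_n$.
- **(A3)** $\mathbb E_n[\zeta_nM_n]=0$ and $\sup_n\mathbb E\|\zeta_nM_n\|^2<\infty$.
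- **(A4)** $\delta_n\to0$ and $\sum_n\delta_n^4=\infty$.

These follow from the hypotheses of [1], which are numbered (C1)–(C10) for RDSA and (C13)–(C22) for SPSA:

- Four-fold differentiability, (C1) or (C13), gives (A1).
- Condition (C4) or (C16) contains (A2).
- By (C3) or (C15), $\zeta_n$ has mean zero given $\mathcal F_n$ and the perturbations. This gives the first half of (A3). The second half follows from (C9) and the boundedness of $M_n$ for RDSA, and from (C21) for SPSA.
- Condition (C10) or (C22) sets $\delta_n=\delta_0(n+1)^{-\varsigma}$ with $0<\varsigma\le1/8$. Assumption (A4) allows $0<\varsigma\le1/4$.

Since $W_n\uparrow\infty$, every tail $\sum_{k>m}b_k$ is at least $\lim_n(W_n-W_m)/W_n=1$. Also $b_n^2\delta_n^{-4}\le 1/W_{n-1}-1/W_n$ for $n\geq1$. Hence

$$\sum_nb_n=\infty,\qquad\sum_nb_n^2\delta_n^{-4}<\infty.\tag{8}$$

**Lemma 1. *(Perturbation identities)*** *For both algorithms, $\mathbb E[(d^\top Hd)M]=H$ for every symmetric matrix $H$. Further, $\mathbb E\Psi(H)=0$ and $\mathbb E\|\Psi(H)\|^2\le C\|H\|^2$ for every matrix $H$.*

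*Proof.* The last bound holds because $\Psi$ is linear in $H$ with square-integrable coefficients.

*RDSA.* The variables $1$, $(d^i)^2-\lambda$ and $d^id^j$ $(i<j)$ are pairwise orthogonal. Indeed, given two of them, some coordinate occurs in only one, and it contributes an independent zero-mean factor to their product. For symmetric $H$,

$$d^\top Hd=\lambda\operatorname{tr}H+\sum_iH_{ii}\big((d^i)^2-\lambda\big)+2\sum_{i<j}H_{ij}\,d^id^j.$$

The variables in the two sums have second moments $\kappa$ and $\lambda^2$, respectively. Multiplying by $M_{ij}$ and taking expectations therefore gives $H_{ij}$. Applying this identity in (5) yields

$$\mathbb E\Psi(H)=[[H]_O]_D+[[H]_D]_O=0.$$

This extends to all $H$, because (5) depends only on the symmetric part of $H$.

*SPSA.* By sign symmetry, a monomial multiplied by $M_{ij}=1/(2\Delta^i\widehat\Delta^j)$ has mean zero unless the monomial is odd in both $\Delta^i$ and $\widehat\Delta^j$. For symmetric $H$, the only such term of $d^\top Hd$ is $2H_{ij}\Delta^i\widehat\Delta^j$, and it contributes $H_{ij}$. For any $H$, there is no such term in $\Delta^\top H\Delta+\widehat\Delta^\top H\widehat\Delta$. The other terms of (6) have mean zero because $B$ and $\widehat B$ are independent and zero-mean. □

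**Lemma 2. *(Robbins–Siegmund)*** *Let $V_n,u_n\ge0$ be finite and $\mathcal F_n$-measurable, with $\sum_nu_n<\infty$ a.s. Let $\gamma_n\ge0$ be constants with $\sum_n\gamma_n=\infty$. Then $V_n\to0$ a.s. on the event that, for all large $n$,*

$$\mathbb E_nV_{n+1}\le(1-\gamma_n)V_n+u_n(1+V_n).\tag{9}$$

*Proof.* The products $\Pi_n=\prod_{k<n}(1+u_k)$ increase to a finite limit a.s. Inequality (9) says exactly that $\mathbb E_nS_{n+1}\le S_n$, where

$$S_n=\frac{1+V_n}{\Pi_n}+\sum_{k<n}\frac{\gamma_kV_k}{\Pi_{k+1}}.$$

Fix integers $m,j$, and let $T$ be the first $n\ge m$ at which (9) fails. Then $\mathbf 1\{S_m\le j\}S_{n\wedge T}$, $n\ge m$, is a nonnegative supermartingale, so it converges a.s. Taking the union over $m$ and $j$ shows that $S_n$ converges a.s. on the stated event. There $\sum_k\gamma_kV_k<\infty$ and $V_n$ has a limit. The limit is $0$ because $\sum_k\gamma_k=\infty$. □

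**Theorem 3. *(Strong convergence of the Hessian estimate)*** *Assume (A1)–(A4). For both algorithms, $\overline H_n\to H^*$ a.s. on the event $\{x_n\to x^*\}$.*

*Proof.* **Step 1: One sample.** Define the $\mathcal F_n$-measurable quantities

$$\omega_n=\max_{\|x-x_n\|\le L\delta_n}\|\nabla^2f(x)-H^*\|,\qquad\sigma_n^2=\mathbb E_n\|\zeta_nM_n\|^2.$$

Taylor's formula with second-order remainder gives

$$Y_n=(d_n^\top H^*d_n+R_n)M_n+\delta_n^{-2}\zeta_nM_n-\Psi_n(\overline H_{n-1}),\qquad|R_n|\le L^2\omega_n.$$

Let $\mu_n=\mathbb E_nY_n$. By Lemma 1, (A2) and (A3),

$$\|\mu_n-H^*\|\le C\omega_n,\tag{10}$$

$$\mathbb E_n\|Y_n\|^2\le C\big(1+\omega_n^2+\delta_n^{-4}\sigma_n^2+\|\overline H_{n-1}\|^2\big).\tag{11}$$

**Step 2: Distance to a ball.** Fix $0<\epsilon\le1$, and let $K$ be the closed ball of radius $\epsilon$ around $H^*$. Let $Q_n$ be the point of $K$ nearest to $\overline H_{n-1}$, and put $V_n=\|\overline H_{n-1}-Q_n\|^2$. Consider the event

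$$G_n=\{\mu_n\in K,\ \omega_n\le1\}\in\mathcal F_n.$$

On $G_n$, convexity gives $(1-b_n)Q_n+b_n\mu_n\in K$. Comparing $\overline H_n$ with this point, we obtain

$$\begin{aligned}\mathbb E_nV_{n+1}&\le\mathbb E_n\big\|(1-b_n)(\overline H_{n-1}-Q_n)+b_n(Y_n-\mu_n)\big\|^2\\&\le(1-b_n)V_n+b_n^2\,\mathbb E_n\|Y_n\|^2\\&\le(1-b_n)V_n+u_n(1+V_n),\end{aligned}\tag{12}$$

where $u_n=Cb_n^2\delta_n^{-4}(1+\sigma_n^2)$. The second line holds because the cross term has conditional mean zero. The third uses (11), the boundedness of $\delta_n$, and $\|\overline H_{n-1}\|\le\|H^*\|+1+\sqrt{V_n}$.

By (8) and (A3), $\sum_n\mathbb Eu_n<\infty$. If $x_n\to x^*$, then $\omega_n\to0$ by (A1) and (A4), so (10) shows that $G_n$ occurs for all large $n$. Lemma 2 now gives $V_n\to0$. Thus $\limsup_n\|\overline H_n-H^*\|\le\epsilon$ a.s. on $\{x_n\to x^*\}$. Take $\epsilon=1,1/2,1/3,\dots$ to finish. □

**Corollary 4. *(Theorems 2 and 5 of [1])*** *Under (C1)–(C10) for N-RDSA-3-IH, and under (C13)–(C22) for N-SPSA-3-IH, $\overline H_n\to\nabla^2f(x^*)$ a.s.*

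*Proof.* We have checked (A1)–(A4), so only $x_n\to x^*$ a.s. is needed. This is the input that [1] takes, in its footnote 4, from Theorem 5 of [2]. For the assumptions as printed, it also follows directly. Conditions (C2) and (C14) require, for some $\rho>0$,

$$(x-x^*)^\top\Upsilon(\overline H_n)^{-1}\nabla f(x)\ge\rho\|x_n-x\|\quad\text{for all }n\text{ and }x,\tag{13}$$

and the choice $x=x^*$ gives $x_n=x^*$. □

**Remark 1. *(Role of (C2))*** The last step shows that (13) is degenerate and must be a misprint. Our simplification does not depend on this, because Theorem 3 uses none of (C2), (C5)–(C8) or their SPSA versions. In [1], these conditions serve only to supply $x_n\to x^*$. Corollary 4 therefore holds under every reading of them for which that input to [1] is valid. Section IV proves the input under one non-degenerate set of conditions.

**Remark 2. *(Projected feedback)*** The feedback may instead be evaluated at $\Upsilon(\overline H_{n-1})$, as in Eq. (48) of [1]. The last term of (11) then becomes $\|\Upsilon(\overline H_{n-1})\|^2$, whose mean is bounded under (C9) or (C21). Adding this term to $\sigma_n^2$ in $u_n$ leaves the rest of the proof unchanged.

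## IV. Convergence analysis for the parameter

This section is not used above. It shows that the same device proves $x_n\to x^*$ under the following conditions.

- **(B1)** $f$ has bounded fourth derivatives.
- **(B2)** Inequality (13) holds with right-hand side $\rho\|x-x^*\|^2$.
- **(B3)** $\delta_n$ is non-increasing, $a_n>0$, $\sum_na_n=\infty$ and $\sum_n(a_n/\delta_n)^2<\infty$. Also $\mathbb E\|g_n\|^2\le C\delta_n^{-2}$ and $\mathbb E\|\widehat H_n\|^2\le C\delta_n^{-4}$.
- **(B4)** $\mathbb E_n[(\xi_n^+-\xi_n^-)v_n]=0$.
- **(B5)** The map $H\mapsto\Upsilon(H)^{-1}$ is bounded and Lipschitz.

Condition (B1) is (C1) read as a uniform bound, and (B2) corrects (C2). For RDSA, (B3) follows from (C5), (C9) and (C10). For SPSA, it follows from their counterparts when the coordinates of $\Delta$ and $\widehat\Delta$ are bounded away from zero.

Conditions (B4) and (B5) are not in [1]. Remark 3 shows that (B4) cannot be omitted. We use (B5) to control the correlation between $\Upsilon(\overline H_n)$ and $g_n$, which are computed from the same evaluations, and we do not claim Theorem 5 without it. It holds for the nearest-point projection onto $\{H=H^\top\succeq cI\}$ with $c>0$.

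**Theorem 5. *(Strong convergence of the parameter)*** *Under (A1)–(A4) and (B1)–(B5), $x_n\to x^*$ a.s., and hence $\overline H_n\to H^*$ a.s.*

*Proof.* Put $P_n=\Upsilon(\overline H_n)^{-1}$, $e_n=x_n-x^*$ and $r_n=a_n(P_n-P_{n-1})g_n$.

**Step 1: Replacing $P_n$ by $P_{n-1}$.** Let $h_n=\mathbb E\|\overline H_n\|^2$. Lemma 1 and (B3) give $\mathbb E\|Y_n\|^2\le C(\delta_n^{-4}+h_{n-1})$, so every $h_n$ is finite. Since $\mu_n=\mathbb E_n\widehat H_n$, we also have $\mathbb E\|\mu_n\|^2\le C\delta_n^{-4}$. By convexity and $b_n\to0$, for large $n$,

$$h_n\le(1-b_n)h_{n-1}+b_n\mathbb E\|\mu_n\|^2+b_n^2\mathbb E\|Y_n\|^2\le\Big(1-\frac{b_n}2\Big)h_{n-1}+\frac{b_n}2\,C\delta_n^{-4}.$$

As $\delta_n$ is non-increasing, induction gives $h_n\le C\delta_n^{-4}$. By (3), it follows that $\mathbb E\|\overline H_n-\overline H_{n-1}\|^2\le Cb_n^2\delta_n^{-4}$. Now (B3), (B5), (8) and the Cauchy–Schwarz inequality give

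$$\sum_n\mathbb E\|r_n\|\le C\sum_n\frac{a_n}{\delta_n}\cdot\frac{b_n}{\delta_n^2}<\infty.\tag{14}$$

**Step 2: Distance to a ball.** Both algorithms satisfy $\mathbb E[vd^\top]=I$. By (B1), the third derivatives of $f$ grow at most linearly. Taylor's formula and (B4) therefore give

$$\|\mathbb E_ng_n-\nabla f(x_n)\|\le C\delta_n^2(1+\|e_n\|).$$

Fix $\epsilon>0$. By (B2) and the boundedness of $P_{n-1}$, for all large $n$,

$$e_n^\top P_{n-1}\mathbb E_ng_n\ge\tfrac\rho2\|e_n\|^2\quad\text{whenever }\|e_n\|>\epsilon.\tag{15}$$

Let $\theta_n=1-\epsilon/\|e_n\|$ if $\|e_n\|>\epsilon$, and $\theta_n=0$ otherwise. Then $x_n-\theta_ne_n$ is the point nearest to $x_n$ in the closed $\epsilon$-ball around $x^*$. The squared distance $U_n=\theta_n^2\|e_n\|^2$ to this ball satisfies

$$U_{n+1}\le\|\theta_ne_n-a_nP_ng_n\|^2=U_n-2a_n\theta_ne_n^\top P_{n-1}g_n-2\theta_ne_n^\top r_n+a_n^2\|P_ng_n\|^2.$$

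Using (15), $\theta_n\ge\theta_n^2$ and $2\sqrt{U_n}\le1+U_n$, we find for large $n$ that

$$\mathbb E_nU_{n+1}\le(1-\rho a_n)U_n+\big(\mathbb E_n\|r_n\|+Ca_n^2\mathbb E_n\|g_n\|^2\big)(1+U_n).$$

The coefficient of $1+U_n$ has summable expectation by (14) and (B3). Lemma 2 gives $U_n\to0$ a.s. Since $\epsilon$ is arbitrary, $x_n\to x^*$ a.s., and Theorem 3 applies. □

**Remark 3. *(Correcting (C2) alone is not enough)*** Take RDSA with $N=1$, $f(x)=x^2-\cos x$ and $x_0=1$. Let $\Upsilon$ clip its argument to $[1,3]$, and choose $a_n,\delta_n$ as in (C5) and (C10). Set

$$\xi_n=0,\qquad\xi_n^\pm=\mp\tfrac12\big[f(x_n+\delta_nd_n)-f(x_n-\delta_nd_n)\big].$$

Then $y_n^+=y_n^-$, so $x_n=1$ for all $n$, whereas $x^*=0$. The noise is bounded and $\zeta_n=0$. Conditions (C1) and (C3)–(C10) hold, and so does (B2) with $\rho=1/3$. The proof of Theorem 3 does not use that $x^*$ is a minimizer, so it applies at the point $1$. It gives $\overline H_n\to f''(1)\ne f''(0)$.

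## V. Conclusions

The Hessian convergence theorems of [1] follow from an orthogonality identity and the one-step inequality (12). The argument covers N-RDSA-3-IH and N-SPSA-3-IH together. Given convergence of the parameter, it needs only a continuous Hessian, centered noise with bounded second moments, and $\delta_n\to0$ with $\sum_n\delta_n^4=\infty$. Under the conditions of Section IV, the same device proves convergence of the parameter as well.

## References

[1] D. Sai Koti Reddy, L. A. Prashanth, and S. Bhatnagar, "Stochastic Newton methods with enhanced Hessian estimation," manuscript. See also "Improved Hessian estimation for adaptive random directions stochastic approximation," in *Proc. IEEE Conf. Decision and Control*, 2016.

[2] L. A. Prashanth, S. Bhatnagar, M. Fu, and S. Marcus, "Adaptive system optimization using random directions stochastic approximation," arXiv:1502.05577, 2015.

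[3] S. Bhatnagar and L. A. Prashanth, "Simultaneous perturbation Newton algorithms for simulation optimization," *J. Optim. Theory Appl.*, vol. 164, no. 2, pp. 621–643, 2015.

[4] J. C. Spall, "Feedback and weighting mechanisms for improving Jacobian estimates in the adaptive simultaneous perturbation algorithm," *IEEE Trans. Autom. Contr.*, vol. 54, no. 6, pp. 1216–1229, 2009.

[5] J. C. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," *IEEE Trans. Autom. Contr.*, vol. 45, pp. 1839–1853, 2000.

[6] J. Zhu, "Hessian estimation via Stein's identity in black-box problems," arXiv:2104.01317, 2021.

[7] X. Du, E. Rebrova, M. Dereziński, and S. Na, "Inference for Newton methods with accelerated sketch-and-project via random scaling," arXiv:2609.12421, 2026.

[8] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

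[9] V. Perchet, "Approachability, regret and calibration; implications and equivalences," arXiv:1301.2663, 2013.

[10] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.
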